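# Partition Crossover with Multiple Flips: Two Flips in Linear Time and the Cost of the Others

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Articulation Points Partition Crossover flips one variable per connected component of the recombination graph before applying Partition Crossover, and it finds the best such flip at the cost of a single crossover. We ask how many flips can be afforded at that cost. Consider a $k$-bounded function with $M$ subfunctions, where each variable appears in at most $\Delta$ of them. For fixed $k$ and $r\ge 2$, we give an operator whose offspring is at least as good as any solution obtained by flipping up to $r$ differing variables in every biconnected component and then applying Partition Crossover. Its expected run time is $O(M\min(\Delta,\sqrt M)^{r-2})$. Thus, two flips always take linear time. Any fixed number of flips takes linear time when $\Delta$ is bounded and, on average, on random NK Landscapes with fixed $K$. Under the weighted clique hypothesis, the exponent cannot be improved for any $r\ge3$, even for quadratic functions, locally optimal parents and flips restricted to articulation points.

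**KEYWORDS:** Partition Crossover, Gray-box optimization, articulation points, graph separators, fine-grained complexity

## 1 INTRODUCTION

A $k$-bounded pseudo-Boolean function is a sum of $M$ subfunctions of at most $k$ variables each. Gray-Box operators use this structure to compare many solutions without enumerating them. Partition Crossover (PX) [19] takes each connected component of the recombination graph from the better parent, so with $q$ components it finds the best of $2^q$ solutions in linear time.

When the graph is connected, PX can only return a parent. Chicano et al. [5] observed that flipping a variable in one parent removes it from the graph, and can break a component into pieces. Their Articulation Points Partition Crossover (APX) finds the best articulation point to flip in each component, still in linear time. They left the flipping of several articulation points per component as future work.

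The later Dynastic Potential Crossover (DPX) [6] finds an optimal offspring when its chordal completion of the graph has small cliques. Otherwise, it ties variables together and can miss solutions that are very few flips away (Section 4.1).

This paper asks: *how many variables can be flipped optimally in the time of one crossover?* Applying PX after every choice of $r$ flips costs $O(M^{r+1})$. We propose a faster operator, $\mathrm{PX}_r$, which considers all the differing variables, whether or not they are articulation points. We also prove a matching conditional lower bound. Table 1 summarizes the answer.

**Table 1: Expected run time of $\mathrm{PX}_r$ for fixed $k$ and $r$.**

| Instances | Flips | Run time | Optimal exponent? |
|---|---|---|---|
| All | $r=2$ | $O(M)$ | Yes |
| Bounded $\Delta$, or random NK | any $r$ | $O(M)$ | Yes |
| $\Delta\le M^\gamma$, $0<\gamma\le 1/2$ | $r\ge3$ | $O(M^{1+\gamma(r-2)})$ | Under the weighted clique hypothesis |
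| All | $r\ge3$ | $O(M^{r/2})$ | Under the weighted clique hypothesis |

The operator reduces recombination with $r$ flips to finding best moves in Hamming balls of radius $r$. The reduction uses *unbreakable* tree decompositions. These decompositions, and dynamic programming over them, are due to Cygan et al. [9, 10]. Korhonen [15] showed how to compute them in linear time.

Our search in a Hamming ball combines three known ideas: the decomposition of moves into connected pieces [7], greedy branching [4], and separate treatment of high and low degrees [2]. The method of [7] identifies an improving move when $\Delta$ is bounded, whereas we need a best move and the exact dependence on $\Delta$. The link between optimizing over assignments of small weight and finding cliques is studied in [11], in terms of the number of variables.

Section 2 gives the background. Section 3 presents the operator and its analysis. Section 4 compares it with APX and DPX and proves the lower bound. Section 5 concludes.

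## 2 BACKGROUND

We maximize $f=\sum_{l=1}^M f_l$, where each subfunction depends on at most $k$ of the $N$ Boolean variables. Variable $v$ appears in $\Delta_v\ge1$ subfunctions, and $\Delta=\max_v\Delta_v$. In a random NK Landscape, $M=N$, and $f_l$ depends on variable $l$ and on $K=k-1$ other variables chosen uniformly, independently for each $l$.

Unless otherwise stated, $k$ and $r$ are constants. Evaluating a subfunction takes constant time, and so do arithmetic operations and comparisons. Our algorithm uses randomness only in hash tables. Its output is always correct, and its run times are expected values.

### 2.1 Partition Crossover and Flips

Let $x$ and $y$ be the parents, and $V$ the set of variables in which they differ. The *recombination graph* $G$ has vertex set $V$, and two variables are adjacent if they appear in a common subfunction. It has $O(M)$ vertices and edges. An *offspring* is a solution that agrees with the parents outside $V$. A *block* of $G$ is a biconnected component, where bridges and isolated vertices also count as blocks.

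Let $X\subseteq V$. If each variable of $X$ is flipped in one of the two parents, the recombination graph becomes $G-X$. Over all the ways of doing so, PX explores the set

$$\mathcal O(X)=\{\text{offspring in which each component of } G-X \text{ comes entirely from } x \text{ or from } y\}.$$

PX explores $\mathcal O(\emptyset)$. APX explores the sets $\mathcal O(X)$ in which $X$ consists of at most one articulation point from each connected component. We define

$$\mathcal O_r=\bigcup\{\mathcal O(X): X \text{ has at most } r \text{ variables in each block of } G\}.$$

Already $\mathcal O_1$ contains everything explored by APX. Our goal is to find an offspring at least as good as every solution in $\mathcal O_r$.

### 2.2 Unbreakable Tree Decompositions

A *tree decomposition* of a graph is a tree with a set of vertices $B_t$, called a *bag*, at each node $t$. Every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The *treewidth* of the graph is the least possible size of a largest bag, minus one.

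A *separation* is a pair $(A_1,A_2)$ of sets covering all the vertices, with no edge between $A_1\setminus A_2$ and $A_2\setminus A_1$. Its *order* is $|A_1\cap A_2|$.

**Theorem 2.1** (Korhonen [15, Theorem 1.2], with parameter $r+1$). *Given a graph with $n$ vertices and $e$ edges, and $r\ge2$, one can compute in time $r^{O(r^2)}n+O(e)$ a tree decomposition such that:*

1. *adjacent bags share at most $r$ vertices;*
2. *for each bag $B$, each $1\le i\le r$ and each separation $(A_1,A_2)$ of order at most $i$, we have $|B\cap A_1|\le i$ or $|B\cap A_2|\le i$.*

A decomposition with these properties can also be computed in time $r^{O(r)}n^{O(1)}$ [9, Theorem 1.2]. It exists for every graph, and its bags can be very large.

## 3 MULTIPLE FLIPS ANALYSIS

A few flips can move an offspring far from both parents, because entire components change their source. We first show that such an offspring is nevertheless close to a parent inside every bag. We then optimize one bag, and finally combine the bags. Throughout this section, $r\ge2$.

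### 3.1 Finding the Separators

We find the blocks of $G$ [18] and apply Theorem 2.1 to each of them. For each articulation point $a$, we add a node with bag $\{a\}$, and join it to one bag containing $a$ in each block that contains $a$. We join the trees of the connected components to a root with an empty bag. The result is a tree decomposition of $G$, built in time $O(M)$, in which adjacent bags share at most $r$ variables.

An assignment is *near a parent* on a bag if it differs from $x$ in at most $r$ variables of the bag, or differs from $y$ in at most $r$ of them.

**Lemma 3.1.** *Every $z\in\mathcal O_r$ is near a parent on every bag.*

*Proof.* The claim is trivial for the added bags, so consider a bag $B$ of a block $L$. Let $z\in\mathcal O(X)$ with $|X\cap L|\le r$, and let $Y$ be the set of variables of $L$ that $z$ takes from $y$. No edge joins $Y\setminus X$ to $L\setminus(Y\cup X)$. Hence

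$$A_1=Y\cup(X\cap L),\qquad A_2=(L\setminus Y)\cup(X\cap L)$$

is a separation of $L$ of order at most $r$. By Theorem 2.1, $|B\cap A_1|\le r$ or $|B\cap A_2|\le r$. In the first case $z$ is near $x$ on $B$, and in the second it is near $y$. ∎

For $r=2$, Theorem 2.1 can be replaced by the classical linear-time decomposition into triconnected components [13, 14]. Each of its bags carries a skeleton graph, a subdivision of which is contained in the block. The skeleton has two vertices, is a cycle, or is 3-connected. We split each cycle bag into the triangles of a triangulation.

Lemma 3.1 also holds for this decomposition. It is trivial for bags of at most three variables. In a 3-connected skeleton, each variable of $X$ destroys at most one vertex or one edge, and two such deletions leave the skeleton connected. Therefore, $B\setminus X$ comes from a single parent.

As an example, arrange $q\ge2$ copies of a 3-connected graph in a ring. Join consecutive copies by one edge, using two different vertices of each copy. There are no articulation points, so PX and APX explore only the parents. The bags are the copies and some sets of at most three variables. All the $2^q$ ways of inheriting whole copies are near a parent on every bag, and our operator will explore them.

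### 3.2 Evaluating One Bag

In this section, $h$ is a sum of at most $\mu$ subfunctions, each with at most $\kappa=\max(k,r)$ variables, and $p$ is a fixed solution. The graph $\Gamma$ joins the variables that share a subfunction. We write $d(v)$ for the degree of $v$ in $\Gamma$, and $D=\max(1,\max_v d(v))$. Note that $\sum_v d(v)=O(\mu)$. For a set $W$, we denote by $W^+$ the union of $W$ and its neighbors.

A *move* is a set $Y$ of variables, and $\mathrm{gain}(Y)$ is the change in $h$ when they are flipped in $p$. A *best $r$-move* maximizes the gain over $|Y|\le r$.

Expanding each subfunction as a multilinear polynomial in the flips gives

$$\mathrm{gain}(Y)=\sum_{\emptyset\ne T\subseteq Y}c_T,$$

where $c_T\ne0$ only if some subfunction contains all of $T$. We store these coefficients in a hash table in time $O(\mu)$. After that, the gain of a move of size at most $r$ is computed in constant time. If $Y$ and $Y'$ are disjoint and no edge joins them, then

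$$\mathrm{gain}(Y\cup Y')=\mathrm{gain}(Y)+\mathrm{gain}(Y').\tag{1}$$

**Lemma 3.2.** *A best 2-move can be found in time $O(\mu)$.*

*Proof.* We evaluate directly the empty move, the single variables and the edges of $\Gamma$. By (1), a best nonadjacent partner of $v$, if there is one, can be found among the $d(v)+2$ variables of highest gain.

We apply linear-time selection to sets of geometrically decreasing size. In time $O(\mu)$, this arranges the variables so that, for every $i$, the first $2^i$ have the highest gains. For each $v$, we scan the shortest such prefix of length at least $d(v)+2$, or the whole array if there is none. The scans cost $\sum_v O(d(v)+1)=O(\mu)$. ∎

The next lemma handles larger moves when the degrees are small.

**Lemma 3.3.** *A best $r$-move can be found in time $O\big(\mu+\sum_v d(v)^{r-1}+D^r\big)$.*

*Proof.* For each $j\le r$, we list the connected sets of $j$ variables with their gains. Each such set can be grown from its variable $v$ of largest degree by adding, $j-1$ times, a neighbor of the current set with degree at most $d(v)$. Each step has $O(d(v))$ choices. Thus, the lists take time $O(\mu+\sum_v d(v)^{r-1})$, including the removal of duplicates.

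A variable belongs to at most $(j-1)!\,D^{j-1}$ connected sets of size $j$. If $|W|\le r$, the number of these sets that meet $W^+$ is therefore at most

$$\lambda_j=r(D+1)(j-1)!\,D^{j-1}=O(D^j).$$

By linear-time selection, we keep only the $\lambda_j+1$ sets of size $j$ with highest gain, or all of them if there are fewer. Given $W$, a scan of the kept sets finds a best connected set of size $j$ disjoint from $W^+$, whenever one exists. We call it $C_j(W)$, and take it to be empty if none exists. The scan costs $O(D^j)$.

We now run a search starting at $W=\emptyset$. At each search node we evaluate $\mathrm{gain}(W)$. If $|W|<r$, we branch to $W\cup\{v\}$ for each $v$ in

$$\mathrm{Next}(W)=\Big(W^+\cup\bigcup_{j=1}^{r-|W|}C_j(W)^+\Big)\setminus W.$$

This set has $O(D)$ elements. There are $O(D^i)$ search nodes at depth $i$, and each costs $O(D^{r-i})$. Hence the search takes time $O(D^r)$.

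For correctness, suppose that $W$ is a proper subset of a best $r$-move $Y$. It is enough to show that some child of $W$ is also contained in a best $r$-move. This is clear if $Y$ meets $\mathrm{Next}(W)$, so assume it does not.

Then $Y\setminus W$ is disjoint from $W^+$. Let $C$ be a connected component of $Y\setminus W$, and let $j=|C|$. The set $C^*=C_j(W)$ is nonempty, and $\mathrm{gain}(C^*)\ge\mathrm{gain}(C)$.

The set $(C^*)^+$ avoids $W$ by the choice of $C^*$, and it avoids $Y\setminus W$ by our assumption. Moreover, $C$ is a component of $Y$. By (1), the move $(Y\setminus C)\cup C^*$ has gain at least $\mathrm{gain}(Y)$, and it has the same size as $Y$. It is a best $r$-move that contains both $W$ and $C^*\subseteq\mathrm{Next}(W)$, as required. ∎

There are few variables of high degree, so we can combine the two lemmas.

**Lemma 3.4.** *A best $r$-move can be found in time $O(\mu\min(D,\sqrt\mu)^{r-2})$.*

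*Proof.* If $D\le\sqrt\mu$, Lemma 3.3 suffices, since $\sum_v d(v)^{r-1}=O(\mu D^{r-2})$ and $D^r\le\mu D^{r-2}$.

Otherwise, call $v$ *heavy* if $d(v)>\sqrt\mu$. There are $O(\sqrt\mu)$ heavy variables. We take the better result of two searches.

1. For each set of $r-2$ heavy variables, we flip them and apply Lemma 3.2 to the remaining variables. This covers the moves with at least $r-2$ heavy variables, in time $O(\mu^{(r-2)/2}\cdot\mu)$.
2. For each $i<r-2$ and each set of $i$ heavy variables, we flip them and fix the other heavy variables. We then apply Lemma 3.3, with radius $r-i$, to the rest. This covers the moves with exactly $i$ heavy variables, in time $O(\mu^{i/2}\cdot\mu^{(r-i)/2})$.

Both searches take time $O(\mu^{r/2})$. ∎

The same bounds hold for every radius below $r$, since radii 0 and 1 take linear time.

### 3.3 Evaluating the Tree

Let $\mathrm{top}(v)$ be the highest node whose bag contains $v$. The differing variables of a subfunction form a clique, so they lie in a common bag. Their top nodes are ancestors of that bag, and the deepest of these nodes contains them all. We assign the subfunction to this node. Subfunctions without differing variables go to the root. Let $F_t$ be the set of subfunctions assigned to $t$.

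Next, we remove useless variables from the bags, working from the leaves upwards. The new bag $B_t$ consists of the differing variables used in $F_t$, together with the sets $S_c$ of the children $c$ of $t$. We then put

$$S_t=\{v\in B_t:\mathrm{top}(v)\ne t\}.$$

These steps take linear time. Bags only shrink, so Lemma 3.1 still holds and $|S_t|\le r$. The nodes containing $v$ still form a subtree with root $\mathrm{top}(v)$, and $S_t$ is the intersection of $B_t$ with its parent bag.

Let $\mathcal Z$ be the set of offspring that are near a parent on every bag. The parent can change from one bag to another. For each assignment $\sigma$ of $S_t$, define

$$h_t=\sum_{f_l\in F_t}f_l+\sum_{c\text{ child of }t}\mathrm{val}_c,$$

$$\mathrm{val}_t(\sigma)=\max\{h_t(\zeta):\zeta\text{ extends }\sigma\text{ to }B_t\text{ and is near a parent}\}.\tag{2}$$

The maximum is over a nonempty set, because we can extend $\sigma$ with the values of $x$. Each table $\mathrm{val}_c$ acts as one more subfunction of at most $r$ variables. Algorithm 1 computes the tables.

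**Algorithm 1** $\mathrm{PX}_r$

```
1: build the tree decomposition of Section 3.1;
2: assign the subfunctions and trim the bags;
3: for each node t, from the leaves to the root, do
4:    for each assignment σ of S_t do
5:       for each parent p in {x, y} do
6:          j ← number of variables of S_t where σ differs from p;
7:          fix σ in h_t and find a best (r−j)-move from p;
8:       store the better value in val_t(σ), with its assignment;
9: build the offspring from the root, using the stored assignments;
```

**Theorem 3.5.** *For fixed $k$ and $r\ge2$, $\mathrm{PX}_r$ returns a best solution of $\mathcal Z$, and $\mathcal O_r\subseteq\mathcal Z$. Its expected run time is*

$$O\big(M\min(\Delta,\sqrt M)^{r-2}\big).$$

*Proof.* The inclusion is Lemma 3.1.

Consider the assignments to the variables in the subtree of $t$ that extend $\sigma$ and are near a parent on all its bags. We claim that $\mathrm{val}_t(\sigma)$ is the maximum, over these assignments, of the sum of the subfunctions assigned in the subtree. The subtree of a child $c$ shares only $S_c\subseteq B_t$ with the rest of the tree. Once $B_t$ is assigned, the children can therefore be optimized independently, and the claim follows from (2) by induction. At the root, it gives $\max_{z\in\mathcal Z}f(z)$.

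For the run time, let $\mu_t$ be one plus the number of summands of $h_t$. The tree has $O(M)$ nodes, so $\sum_t\mu_t=O(M)$.

For $v\in B_t$, let $o_t(v)$ be the number of summands of $h_t$ containing $v$. Trimming ensures that $o_t(v)\ge1$. Variable $v$ appears in $\Delta_v$ subfunctions, and in the table of every node containing it except $\mathrm{top}(v)$. Hence

$$\sum_{t:\,v\in B_t}\big(o_t(v)-1\big)=\Delta_v-1.\tag{3}$$

In particular, $o_t(v)\le\Delta$, so the graph of $h_t$ has maximum degree at most $\kappa\Delta$. Node $t$ needs at most $2^{r+1}$ best moves. By Lemma 3.4, they cost $O(\mu_t\min(\Delta,\sqrt{\mu_t})^{r-2})$. Summing over $t$ gives the bound. ∎

The run time is linear if $r=2$ or $\Delta$ is bounded. In random NK Landscapes $\Delta$ is unbounded, but high degrees are rare.

**Corollary 3.6.** *For fixed $k$ and $r$, $\mathrm{PX}_r$ can be run in expected time $O(M+\sum_v\Delta_v^r)$. On random NK Landscapes with fixed $K$, this is $O(N)$ on average over the landscape, even if the parents depend on the landscape.*

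*Proof.* Use Lemma 3.3 at every node. Node $t$ then costs $O(\mu_t+\sum_{v\in B_t}o_t(v)^r)$. Since $o^r\le2^r(1+(o-1)^r)$ for $o\ge1$, Equation (3) bounds the total by $O(M+\sum_v\Delta_v^r)$. This bound does not depend on the parents. In a random NK Landscape, $\Delta_v-1$ is binomial with mean $K$, so the $r$-th moment of $\Delta_v$ is bounded in terms of $K$ and $r$. ∎

If we allow polynomial time, the number of flips can grow with the instance.

**Corollary 3.7.** *For fixed $k$ and arbitrary $r\ge2$, $\mathrm{PX}_r$ can be run in time $(r\Delta)^{O(r)}M^{O(1)}$. This is polynomial if $\Delta\le(\log M)^{O(1)}$ and $r=O(\log M/\log\log M)$.*

*Proof.* Use the decomposition of [9] and Lemma 3.3, computing each gain directly. Each table has at most $2^r$ entries, and $D\le\kappa\Delta$. The lists have $(rD)^{O(r)}$ sets per variable. The search has depth at most $r$ and $O(r^2D)$ branches per node. ∎

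The set $\mathcal Z$ can be much larger than $\mathcal O_r$. On graphs of small treewidth it contains every offspring.

**Corollary 3.8.** *If $G$ has treewidth at most $w$ and $3(w+1)\le2r+1$, then $\mathrm{PX}_r$, built on Theorem 2.1, returns the best of all $2^{|V|}$ offspring.*

*Proof.* Let $B$ be a bag of a block. A graph of treewidth at most $w$ has a separation of order at most $w+1$ in which both $A_1$ and $A_2$ contain at least a third of any prescribed vertex set [8, Chapter 7]. Apply this to the block and the set $B$. As $w+1\le r$, Theorem 2.1 gives $|B|\le3(w+1)\le2r+1$. Every assignment of such a bag is near a parent. ∎

## 4 COMPARISON AND LOWER BOUND

Crossover is usually applied to local optima, so our constructions should have locally optimal parents. Fix $R\ge1$. A solution is an *$R$-local optimum* if flipping between 1 and $R$ of its variables always decreases $f$.

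Let $\psi$ be a quadratic polynomial in Boolean variables $s_a$, with zero constant term. Let $Q$ be one plus the sum of the absolute values of its coefficients. To *add tails* to $\psi$, we make each $s_a$ the first variable of a path $T_a$ of $R+1$ variables, the other $R$ being new. We subtract $Q$ for each path edge whose ends have different values, and call a tail with such an edge *broken*.

A solution with a broken tail has negative value. We take $x=00\ldots0$ and $y=11\ldots1$ as parents, so $f(x)=0$. Both are $R$-local optima: a nonempty move of at most $R$ flips breaks a tail, and it changes $\psi$ by less than $Q$.

### 4.1 Comparison with APX and DPX

DPX limits its run time with a parameter $\beta$ [6, Section 3.3]. Without using fitness values, it merges variables of large cliques into *groups*, and each group is inherited from one parent. Every clique of its clique tree then meets at most $2\beta+2$ groups. Hence the *quotient graph*, obtained by identifying the variables of each group, has treewidth at most $2\beta+1$. The next result applies to any choice of groups.

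**Proposition 4.1.** *For every $R\ge1$, there are $c>0$ and arbitrarily large graphs $G$ on $N$ variables with the following property. For every grouping whose quotient has treewidth below $cN$, there is a 2-bounded function with $\Delta\le5$ such that:*

1. *the parents are $R$-local optima and have recombination graph $G$;*
2. *exactly one solution $z$ is better than both parents, and $z\in\mathcal O_2$;*
3. *$z$ splits a group and is not explored by APX.*

*Proof.* Take a biconnected graph $H$ with $n\ge4$ vertices, maximum degree at most 3 and treewidth at least $c'n$, for a constant $c'>0$. Cubic expanders have linear treewidth [12], so a block of largest treewidth in one of them will do. Let $G$ be $H$ with a tail at each vertex, and let $c=c'/(R+1)$.

Suppose that $T_a\cup T_b$ is a union of groups for every edge $ab$ of $H$. Intersecting the sets of two edges at $a$ shows that each $T_a$ is a union of groups. Then $H$ is a minor of the quotient, whose treewidth is thus at least $cN$. This is excluded, so there is an edge $ab$ for which $T_a\cup T_b$ splits a group.

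Add tails to

$$\psi=3s_as_b-s_a-s_b-2\sum_{u\ne a,b}s_u-\sum_{uv\in E(H)\setminus\{ab\}}s_us_v.$$

The only solution $z$ of positive value has ones exactly on $T_a\cup T_b$. It belongs to $\mathcal O(\{s_a,s_b\})$.

Since $H$ is biconnected, a solution explored by APX without broken tails takes $0$, $1$, $n-1$ or $n$ tails from $y$. Therefore, APX does not explore $z$. ∎

On these instances, $\mathrm{PX}_2$ reaches the global optimum in linear time. APX finds no improvement, and neither does DPX with that grouping, even if $\beta$ is a small constant fraction of $N$. On other graphs, DPX may explore solutions outside $\mathcal Z$, so it can be useful to run both operators.

### 4.2 The Cost of the Third Flip

In the *weighted $r$-clique problem*, we are given disjoint sets $U_1,\dots,U_r$ of $n$ vertices each. Every pair $a,b$ from different sets has an integer weight $w(a,b)$. We must decide whether one vertex can be chosen from each set so that the total weight of their pairs is positive.

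The *weighted clique hypothesis* [1, 17] states that, for every $r\ge3$ and $\varepsilon>0$, there is a $c$ such that no randomized algorithm solves this problem in time $O(n^{r-\varepsilon})$ for weights in $[-n^c,n^c]$. The usual optimization version reduces to this form by copying the vertex set and using binary search. For $r=3$, the hypothesis is equivalent to the conjecture that all-pairs shortest paths has no truly subcubic algorithm [20]. The device of splitting the vertex sets, used below, is also taken from [20].

**Theorem 4.2.** *Assume the weighted clique hypothesis, and fix $r\ge3$, $R\ge1$, $0<\gamma\le1/2$ and $\varepsilon>0$. No algorithm with run time $O(M^{1+\gamma(r-2)-\varepsilon})$ always returns a solution at least as good as all those in $\mathcal O(X)$, over all sets $X$ of $r$ articulation points. This holds even for 2-bounded functions with polynomially bounded integer values and $\Delta\le M^\gamma$, and for parents that are $R$-local optima.*

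*Proof.* Given a weighted $r$-clique instance, put

$$m=n^{r/(1+\gamma(r-2))},\qquad d=\lceil m^\gamma\rceil.$$

Since $\gamma\le1/2$, we have $m\ge n^2$ and $d\le n$. Cover each $U_i$ with $\lceil n/d\rceil$ subsets of exactly $d$ vertices.

For every choice $I_1,\dots,I_r$ of one subset from each cover, we build a gadget with its own variables $s_a$, for $a\in I_1\cup\dots\cup I_r$. Let $\Lambda=1+r^2\max|w(a,b)|$ and

$$\varphi=\sum_{i<j}\ \sum_{a\in I_i,\,b\in I_j}\big(w(a,b)+2\Lambda\big)s_as_b-(r-1)\Lambda\sum_a s_a.$$

Let $P$ be one plus the sum of the absolute values of the coefficients of $\varphi$. The gadget is

$$\varphi-P\sum_{i=1}^r\ \sum_{\{a,b\}\subseteq I_i,\ a\ne b}s_as_b.$$

Call $a$ selected if $s_a=1$. If two vertices of the same $I_i$ are selected, the gadget is negative. Otherwise, suppose $j\le r$ vertices are selected and their pairs have total weight $\omega$. The value of the gadget is

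$$\omega+\Lambda j(j-1)-\Lambda j(r-1)=\omega-\Lambda j(r-j).$$

This is zero for $j=0$, negative for $0<j<r$, and equal to $\omega$ for $j=r$. Thus, a gadget is positive exactly when it selects an $r$-clique of positive weight.

Let $f$ be the sum of all the gadgets, with tails added. Every $s_a$ is an articulation point of the recombination graph.

Suppose a positive clique exists. It lies in some gadget; let $X$ be its $r$ variables in that gadget. The solution that takes their tails from $y$ and everything else from $x$ belongs to $\mathcal O(X)$ and has positive value. The algorithm must therefore return a solution of positive value.

Conversely, any solution of positive value has a positive gadget, which gives a positive clique. Hence one call to the algorithm decides the instance.

The number of subfunctions is $M=\Theta((n/d)^rd^2)=\Theta(m)$, and $\Delta=O(d)=O(M^\gamma)$. Repeating each gadget a constant number of times, on new variables, ensures $\Delta\le M^\gamma$. All values are polynomially bounded.

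Building the instance takes time $O(m)=O(n^{r/(1+\gamma)})$. The call takes time

$$O\big(m^{1+\gamma(r-2)-\varepsilon}\big)=O(n^r/m^\varepsilon)=O(n^{r-2\varepsilon}).$$

Both exponents are below $r$ and independent of the weight bound, which contradicts the hypothesis. ∎

For every $\gamma$, the exponent in Theorem 4.2 is the one achieved in Theorem 3.5. In particular, a linear-time extension of APX to three articulation points, on all quadratic functions, would give a truly subcubic algorithm for all-pairs shortest paths.

## 5 CONCLUSIONS

The single flip of APX can be extended to two flips per biconnected component in linear time, on every $k$-bounded function. Each further flip multiplies the run time by $O(\min(\Delta,\sqrt M))$, and the resulting exponent is optimal under the weighted clique hypothesis. On instances with bounded $\Delta$, and on average on random NK Landscapes, every fixed number of flips takes linear time.

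These results are asymptotic, and we have not run experiments. The case $r=2$ needs only triconnected components and is the natural candidate for implementation. For larger $r$, the constant in Theorem 2.1 is likely to be impractical. Recent single-exponential algorithms for Minimum Bisection [3, 16] suggest asking whether $\Theta(\log M)$ flips can be optimized in polynomial time when $\Delta$ is bounded. The cost of also flipping variables that the parents share remains open.

## REFERENCES

[1] A. Abboud, V. Vassilevska Williams, and O. Weimann. 2014. Consequences of Faster Alignment of Sequences. In *ICALP 2014*.

[2] N. Alon, R. Yuster, and U. Zwick. 1997. Finding and Counting Given Length Cycles. *Algorithmica* 17, 3.

[3] A. Anand, E. Kipouridis, and K. Węgrzycki. 2026. Counting over Unbreakable Decompositions: A Single-Exponential Parameterized Algorithm for Minimum Bisection. arXiv:2611.08202.

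[4] É. Bonnet, B. Escoffier, V. Th. Paschos, and É. Tourniaire. 2013. Multi-parameter Complexity Analysis for Constrained Size Graph Problems: Using Greediness for Parameterization. arXiv:1306.2217.

[5] F. Chicano, G. Ochoa, D. Whitley, and R. Tinós. 2018. Enhancing Partition Crossover with Articulation Points Analysis. In *GECCO 2018*.

[6] F. Chicano, G. Ochoa, D. Whitley, and R. Tinós. 2022. Dynastic Potential Crossover Operator. *Evolutionary Computation* 30, 3. arXiv:2402.03918.

[7] F. Chicano, D. Whitley, and A. M. Sutton. 2014. Efficient Identification of Improving Moves in a Ball for Pseudo-Boolean Problems. In *GECCO 2014*.

[8] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. 2015. *Parameterized Algorithms*. Springer.

[9] M. Cygan, P. Komosa, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, S. Saurabh, and M. Wahlström. 2021. Randomized Contractions Meet Lean Decompositions. *ACM Transactions on Algorithms* 17, 1. arXiv:1810.06864.

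[10] M. Cygan, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. 2019. Minimum Bisection Is Fixed-Parameter Tractable. *SIAM Journal on Computing* 48, 2.

[11] N. Fischer, M. Künnemann, M. Redžić, and J. Stieß. 2025. The Role of Regularity in (Hyper-)Clique Detection and Implications for Optimizing Boolean CSPs. arXiv:2505.17314.

[12] M. Grohe and D. Marx. 2009. On Tree Width, Bramble Size, and Expansion. *Journal of Combinatorial Theory, Series B* 99, 1.

[13] C. Gutwenger and P. Mutzel. 2001. A Linear Time Implementation of SPQR-Trees. In *Graph Drawing 2000*.

[14] J. Hopcroft and R. Tarjan. 1973. Dividing a Graph into Triconnected Components. *SIAM Journal on Computing* 2, 3.

[15] T. Korhonen. 2025. Linear-Time Algorithms for k-Edge-Connected Components, k-Lean Tree Decompositions, and More. In *STOC 2025*. arXiv:2411.02658.

[16] S. Kumabe. 2026. Single-Exponential FPT Algorithms for Minimum Bisection and Matching Cut via a New Unbreakable Decomposition. arXiv:2611.05982.

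[17] A. Lincoln, V. Vassilevska Williams, and R. Williams. 2018. Tight Hardness for Shortest Cycles and Paths in Sparse Graphs. In *SODA 2018*.

[18] R. Tarjan. 1972. Depth-First Search and Linear Graph Algorithms. *SIAM Journal on Computing* 1, 2.

[19] R. Tinós, D. Whitley, and F. Chicano. 2015. Partition Crossover for Pseudo-Boolean Optimization. In *FOGA 2015*.

[20] V. Vassilevska Williams and R. Williams. 2018. Subcubic Equivalences Between Path, Matrix, and Triangle Problems. *Journal of the ACM* 65, 5.
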